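# How Many Rounds of Supervision Does an Ambiguity Decomposition Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized ambiguity decomposition (GAD) approximates the loss of a convex ensemble of $K$ experts by $K$ supervised terms and a diversity term. If such a decomposition is exact and its diversity is label-free, one round of supervised statistics suffices to fit the ensemble. We determine how many rounds are needed in general. The learner knows the unlabeled distribution and may request any $K^a$ bounded supervised statistics per round, where $a>1$ is not an integer and $K$ is large. We consider every smooth strongly convex loss whose label-dependent part is not a polynomial of degree at most $\lfloor a\rfloor$. For $a>2$, reaching excess risk $\epsilon$ takes
$$(1+o(1))\,\frac{\log(1/\epsilon)}{2(\lfloor a\rfloor-1)\log\log(1/\epsilon)}$$
rounds, whatever the loss. For $1<a<2$ it takes $\Theta(\log(1/\epsilon))$ rounds, and the exact constant is determined by how the curvature of the loss varies across labels. In both cases we prove a lower bound and give a learner that matches its leading constant. We then evaluate the result for the loss functions to which GAD was originally applied.

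## I. Introduction

Ensembles are often tuned by someone who sees the experts' predictions but only summaries of the labels. Examples include:

- *Prediction competitions:* Netflix prize teams blended predictors using scores reported on a set with hidden labels [3].
- *Distributed and private learning:* A server collects noisy averages from the holders of the labels, and each round of collection is costly [4].
- *Semi-supervised aggregation:* Classifiers are combined using estimates of their individual performance and a large unlabeled set [5].

The ambiguity decomposition (AD) of Krogh and Vedelsby [2] explains why this works for squared error. For experts $f_1,\dots,f_K$ and a convex combination $f_w=\sum_k w_kf_k$,
$$(Y-f_w)^2=\sum_k w_k(Y-f_k)^2-\sum_k w_k(f_k-f_w)^2 .\tag{1}$$
The $K$ expert risks and the unlabeled data therefore determine the risk of every convex ensemble.

Audhkhasi, Sethy, Ramabhadran and Narayanan [1] extended (1) to twice-differentiable losses. Their GAD theorem has a remainder controlled by the *curvature spread*, which is the range of the second derivative over predictions at a fixed label. They contrasted GAD with the sequential approximations of gradient boosting, and proposed it as a basis for semi-supervised learning and ensemble selection. There are two natural ways to reduce the remainder. One can add supervised terms, such as joint errors of pairs or triples of experts. One can also recompute the terms as the ensemble improves. We ask how much the two can achieve together.

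Later work on decompositions has clarified when an exact identity exists. Wood et al. give exact decompositions for Bregman divergences [6] and for margin losses that include the logistic loss [7]. Heskes [8] shows that, among continuous nonnegative losses vanishing exactly on the diagonal, only Bregman divergences up to a change of variables have a clean bias-variance decomposition. These results do not quantify the cost of fitting an ensemble under other losses.

We measure that cost with Kearns' statistical queries [9], leaving label-independent information free as Daniely and Feldman do [10]. The closest lower bound is due to Dagan and Feldman [11]. It concerns one round, a specially constructed convex loss and an unknown input distribution, and they leave multiple rounds open. Multi-round bounds for convex optimization, such as [4], [12], [13], restrict the learner to local information or to particular operations. A statistical query can instead probe the risk globally.

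This paper finds the number of rounds, including its leading constant, for each fixed smooth strongly convex loss. Outside a polynomial special case, no polynomial number of supervised terms per round brings it below order $\log(1/\epsilon)/\log\log(1/\epsilon)$. Slightly more than $K^2$ terms attain this order.

Section II proves the theorem. Section III applies it to common loss functions, and Section IV compares it with gradient boosting and Newton's method. Section V concludes.

## II. The Round Complexity Theorem

### A. Setting

Predictions lie in a compact interval $\mathcal B$, which we rescale to $[-1,1]$. Primes denote derivatives in the prediction, and logarithms are natural. A measurable loss $l:\mathcal Y\times\mathcal B\to\mathbb R$ is *regular* if each $l(y,\cdot)$ is infinitely differentiable, $l$ and each of its derivatives are bounded on $\mathcal Y\times\mathcal B$, and $0<m\le l''\le M$. All losses in this section are regular.

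An *instance* consists of a distribution of $(X,Y)$ and experts $f_1,\dots,f_K:\mathcal X\to\mathcal B$. Let $\mathcal W$ be the simplex of weights and let $R(w)=\mathbb E\,l(Y,f_w)$. For any $u\in\mathbb R^K$, write $f_u=\sum_k u_kf_k$ and $\|u\|^2=\mathbb E f_u^2$. Taylor's theorem gives
$$\tfrac m2\|w'-w\|^2\le R(w')-R(w)-\langle\nabla R(w),w'-w\rangle\le\tfrac M2\|w'-w\|^2.\tag{2}$$

A *learner* knows the loss, the experts and the distribution of $X$. It may be randomized and has unlimited computation. In each round it chooses *statistics* $\phi:\mathcal X\times\mathcal Y\to[-1,1]$, and then receives for each one an arbitrary number within $\tau$ of $\mathbb E\,\phi(X,Y)$. It finally outputs some $w\in\mathcal W$.

Fix a non-integer $a>1$ and put $t=\lfloor a\rfloor$. Define $r_a(\epsilon)$ as the least $r$ for which there is a $\tau>0$ with the following property. For all sufficiently large $K$, some $r$-round learner with at most $K^a$ statistics per round achieves $R(w)\le\min R+\epsilon$ with probability at least $2/3$, for every instance and every valid way of answering.

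Two features of the loss matter. The *label degree* $d_l$ is the least $d\ge1$ such that every difference $l(y,\cdot)-l(y',\cdot)$ is a polynomial of degree at most $d$. It is $\infty$ if no such $d$ exists. The *label curvature ratio* and its associated rate are
$$\kappa=\sup_{y,y',z}\frac{l''(y,z)}{l''(y',z)},\qquad \alpha_*=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
Note that $\kappa=1$ exactly when $d_l=1$.

### B. Lemmas for the Lower Bound

We arrange the experts in levels so that each round reveals the useful experts of only one further level. The construction draws on Nesterov's chain function [14] and on parities that unlock one another [15], [16]. The hiding argument follows Blum et al. [17]. The task here is to realize such a chain with a prescribed loss and the slowest possible decay.

We begin with one link. Fix an interior point $z_0\in\mathcal B$, labels $y_+,y_-$, a small $\gamma>0$ and $\alpha\in(0,1]$. For independent uniform signs $\xi,\xi_1,\dots,\xi_t$, set
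$$Z=z_0+\gamma(\xi_1+\dots+\xi_t)+\alpha\gamma\xi,\qquad \chi=\xi\xi_1\cdots\xi_t,$$
$$P=-\mathbb E[\xi\, l'(y_\chi,Z)],\qquad S=\mathbb E[\xi_1 l'(y_\chi,Z)],\qquad q=\frac{\alpha P}{tS}.$$

**Lemma 1 (Strength of a Link).** *Suppose $d_l>t$. One can choose $z_0$, $y_\pm$ and $\alpha$ so that $P>0$ and $0<S\le2M\gamma$ for small $\gamma$, and so that the following hold as $\gamma\to0$.*

*(a) If $t\ge2$, then $\alpha=\Theta(\gamma^{t-1})$ and $q=\Theta(\gamma^{2(t-1)})$.*

*(b) If $t=1$, then $q\to\alpha^2$, where $\alpha<1$ is a constant that can be taken arbitrarily close to $\alpha_*$.*

*Proof.* Write $l(y_\chi,\cdot)=h-\chi\psi$, where $h=\frac12[l(y_-,\cdot)+l(y_+,\cdot)]$ and $\psi=\frac12[l(y_-,\cdot)-l(y_+,\cdot)]$. Since $d_l>t$, we can choose the labels, their order and $z_0$ so that
$$\rho=\psi^{(t+1)}(z_0)/h''(z_0)>0.$$
For smooth $g$ we have $\mathbb E[\xi g(z+b\xi)]=b\,\mathbb E g'(z+bU)$, with $U$ uniform on $[-1,1]$. Apply this once for each sign that multiplies $h'$ or $\psi'$. Uniformly in $\alpha$,
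$$\frac{P}{h''(z_0)}=(\rho+o(1))\gamma^t-(1+o(1))\alpha\gamma,\qquad 
\frac{S}{h''(z_0)}=(1+o(1))\gamma-(\rho+o(1))\alpha\gamma^t .$$

For $t\ge2$, take $\alpha=\rho\gamma^{t-1}/2$. Then $q\sim\rho^2\gamma^{2(t-1)}/(4t)$.

For $t=1$, choose $\kappa_0=l''(y_-,z_0)/l''(y_+,z_0)>1$ as close to $\kappa$ as desired, and take $\alpha=(\sqrt{\kappa_0}-1)/(\sqrt{\kappa_0}+1)$. Then
$$\rho=\frac{\kappa_0-1}{\kappa_0+1}=\frac{2\alpha}{1+\alpha^2},\qquad q\to\frac{\alpha(\rho-\alpha)}{1-\alpha\rho}=\alpha^2.$$
In both cases the bounds on $P$ and $S$ follow from the two expansions. ∎

**Lemma 2 (One Level per Round).** *Suppose $d_l>t$ and let $r$ be sufficiently large. Take the link of Lemma 1 with $J=r+1$, $\sigma=(1-|z_0|)/2$ and $\gamma=\sigma/(tJ)$. There is an $\epsilon_r>0$, independent of $K$, with*
$$\log(1/\epsilon_r)=r\log(1/q)+O(\log r)$$
*and the following property. Let $n=\lfloor K/(2tJ)\rfloor\ge1$. For every $r$-round learner with $N$ statistics per round, there are an instance and valid answers on which its excess risk is below $\epsilon_r$ with probability at most*
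$$\frac1n+\frac{rN}{\tau^2n^{t+1}}.\tag{3}$$

*Proof.* **Inputs and experts.** The input $X$ consists of a *type* and an independent collection of uniform signs. The types are the pairs $(j,i)$ with $1\le j\le J+1$ and $1\le i\le t$. Type $(j,i)$ has probability $p_j$, chosen below. The signs are $\zeta_1,\dots,\zeta_t$ and vectors $\xi_{j,i}\in\{\pm1\}^n$ for $1\le j\le J$ and $1\le i\le t$.

For $u=(u_{j,i})\in(\mathbb R^n)^{tJ}$ with $\|u\|_1\le\sigma$, put
$$s_{0,i}=\gamma\zeta_i,\qquad s_{j,i}=\langle u_{j,i},\xi_{j,i}\rangle\quad(1\le j\le J),\qquad s_{J+1,i}=0,$$
and define
$$g_u(X)=z_0+\sum_{i'=1}^t s_{j-1,i'}+\alpha s_{j,i}\quad\text{on type }(j,i).$$
This is affine in $u$, and it lies in $\mathcal B$ because $|g_u-z_0|\le2\sigma$. The experts are the functions $g_u$ at the $2tJn$ vertices of the $\ell_1$ ball, padded with copies of $g_0$. Their convex ensembles are exactly the functions $g_u$, so we regard $R$ as a function of $u$.

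**Labels.** Choose hidden indices $c_{j,i}\in\{1,\dots,n\}$ independently and uniformly, and write $c_j=(c_{j,1},\dots,c_{j,t})$. Let $\xi^*_{j,i}$ be coordinate $c_{j,i}$ of $\xi_{j,i}$, and let $\xi^*_{0,i}=\zeta_i$. On type $(j,i)$ with $j\le J$, the label is $y_{\chi_{j,i}}$, where
$$\chi_{j,i}=\xi^*_{j,i}\prod_{i'=1}^t\xi^*_{j-1,i'} .$$
On the types $(J+1,i)$ the label is $y_+$. Neither the experts nor the distribution of $X$ depends on the hidden indices.

**The best ensemble.** Let $u^*_{j,i}=\gamma\,\mathbf e_{c_{j,i}}$, where $\mathbf e_c$ is a unit vector. Then $\|u^*\|_1=\sigma$. At $u^*$, every type with $j\le J$ reproduces the link of Lemma 1.

The derivative of $R$ at $u^*$ in a non-hidden coordinate is zero, because the corresponding sign is independent of the type, the label and $g_{u^*}$. In the hidden coordinate of $u_{j,i}$ the derivative is
$$-\alpha Pp_j+tSp_{j+1}\quad(j<J),\qquad -\alpha Pp_J+tS_0p_{J+1}\quad(j=J),$$
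where $S_0=\mathbb E[\xi_1l'(y_+,z_0+\gamma\sum_i\xi_i)]\ge m\gamma$. These derivatives vanish if we choose
$$p_j=p_1q^{j-1}\quad(j\le J),\qquad p_{J+1}=(S/S_0)\,q\,p_J.$$
For large $r$ we have $q\le1$ and $S/S_0\le2M/m\le J$, so normalization gives $p_1\ge1/(2tJ)$.

By convexity, $u^*$ minimizes $R$. Apply (2) and keep only the contribution of type $(J,1)$:
$$R(u)-R(u^*)\ge\tfrac m2\,p_J\alpha^2\,\|u_{J,1}-\gamma\mathbf e_{c_{J,1}}\|_2^2 .$$
Put $\epsilon_r=mp_J\alpha^2\gamma^2/4$, which has the stated size. An output with excess risk below $\epsilon_r$ has $u_{J,1}$ at distance less than $\gamma/\sqrt2$ from $\gamma\mathbf e_{c_{J,1}}$. A given output can satisfy this for at most one value of $c_{J,1}$.

**Answers.** For a statistic $\phi$, let $\phi^1(X)=\frac12[\phi(X,y_+)-\phi(X,y_-)]$. Then
$$\mathbb E\,\phi=b_0+\sum_{j=1}^J\sum_{i=1}^t p_jb_{j,i},\qquad b_{j,i}=\mathbb E[\chi_{j,i}\phi^1\mid\text{type }(j,i)],$$
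where, for fixed $\phi$, the term $b_0$ does not depend on the hidden indices.

Consider the run in which each answer in round $k$ keeps only $b_0$ and the terms with $j\le k$. By induction, the statistics chosen in round $k$ depend only on the learner's coins and $c_1,\dots,c_{k-1}$. The output is independent of $c_J$, so it succeeds with probability at most $1/n$.

Condition on the coins and $c_1,\dots,c_{k-1}$. For $j>k$, the function $\chi_{j,i}$ is uniformly distributed over $n^{t+1}$ orthonormal parities. Bessel's inequality gives $\mathbb E_c\,b_{j,i}^2\le n^{-(t+1)}$. The type probabilities sum to one, so the omitted part of an answer also has second moment at most $n^{-(t+1)}$. By Markov's inequality and a union bound, all truncated answers are valid except with probability $rN/(\tau^2n^{t+1})$.

Now give the truncated answer whenever it is valid, and the exact answer otherwise. Averaged over the hidden indices, the success probability is at most (3). Hence it is at most (3) for some choice of them. ∎

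### C. Lemmas for the Upper Bound

Our learner follows the minimizers of an entropy-regularized risk as the regularization decreases. Entropy can fall by at most $\log K$ along this path. At most stages, a small random pool of experts drawn from the current weights therefore nearly represents the next minimizer. This tells the learner where to expand the loss. A related use of subsampling and relative entropy appears in parallel boosting [20].

We fix $\epsilon$ and all algorithm parameters before choosing $\tau$ and $K$. The symbol $\nu$ denotes a *negligible* bound, meaning one that tends to zero as $(\tau,1/K)\to(0,0)$, uniformly over instances and answers. Its value may change between occurrences. A statistic bounded independently of $K$ can be rescaled to $[-1,1]$, so its mean is available with negligible error.

Define
$$\Phi(w)=\frac{\sum_kw_k\log(Kw_k)}{\log K}\in[0,1],\qquad D(w,\pi)=\frac{\sum_kw_k\log(w_k/\pi_k)}{\log K}.$$
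Here $D$ is the Bregman divergence of $\Phi$. For $\lambda>0$, let $w_\lambda$ minimize $F_\lambda=R+\lambda\Phi$ over $\mathcal W$. Every entropy-regularized minimizer below has positive coordinates, so its objective has zero derivative in each direction whose coordinates sum to zero. In particular, for all $w\in\mathcal W$,
$$F_\lambda(w)-F_\lambda(w_\lambda)\ge\tfrac m2\|w-w_\lambda\|^2,\tag{4}$$
$$\langle\nabla R(w_\lambda),w_\lambda-w\rangle+\lambda\Phi(w_\lambda)-\lambda\Phi(w)\le0.\tag{5}$$

A *basic step* from $v$ uses $K$ statistics to obtain an estimate $\hat g$ of $\nabla R(v)$, and moves to
$$v^+=\arg\min_{w\in\mathcal W}\ \langle\hat g,w\rangle+\tfrac M2\|w-v\|^2+\lambda\Phi(w).$$
By (1), the first two terms equal a weighted sum of expert scores minus a multiple of the ambiguity. The step thus minimizes a regularized objective of GAD type. Its analysis is the standard three-point argument [18].

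**Lemma 3 (Basic Step).** *Let $c_0=\sqrt{(M-m)/(M+m)}$. For all $v,w\in\mathcal W$,*
$$\|v^+-w_\lambda\|\le c_0\|v-w_\lambda\|+\nu,\tag{6}$$
$$(1-c_0)\|v-w_\lambda\|-\nu\le\|v^+-v\|\le2\|v-w_\lambda\|+\nu,\tag{7}$$
$$F_\lambda(v^+)+\lambda D(w,v^+)\le F_\lambda(w)+\tfrac{M^2}{2m}\|v^+-v\|^2+\nu.\tag{8}$$

*Proof.* The step's objective at $w$ exceeds its minimum by exactly $\frac M2\|w-v^+\|^2+\lambda D(w,v^+)$. Replacing $\hat g$ by $\nabla R(v)$ changes this negligibly. The two sides of (2) then give
$$F_\lambda(v^+)+\tfrac M2\|w-v^+\|^2+\lambda D(w,v^+)\le F_\lambda(w)+\tfrac{M-m}2\|w-v\|^2+\nu .$$
Setting $w=w_\lambda$ and using (4) proves (6). The triangle inequality gives (7). For (8), use
$$(M-m)(x+y)^2-Mx^2\le(M^2/m)y^2$$
with $x=\|w-v^+\|$ and $y=\|v^+-v\|$. ∎

The learner can compute $\|v^+-v\|$ without further supervision. By (7), this tells it the distance to $w_\lambda$ up to a constant factor.

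An *$(L,\Delta,\theta)$-accelerator* is a procedure that takes $\lambda>0$ and $v,\pi\in\mathcal W$, uses $L$ rounds, and returns a list of at most $K^{(a-1)/2}$ weight vectors. Whenever $D(w_\lambda,\pi)\le\Delta$, the list must, except with negligible probability, contain a $v'$ with
$$\|v'-w_\lambda\|\le\theta\|v-w_\lambda\|+\nu.$$

**Lemma 4 (Following the Entropy Path).** *If an $(L,\Delta,\theta)$-accelerator exists with $0<\Delta\le1$ and $0<\theta\le\frac12$, then for $0<\epsilon<1$,*
$$r_a(\epsilon)\le(L+C)\left\lceil\frac{\log(2/\epsilon)}{2\log(1/\theta)}\right\rceil+\frac C\Delta\log\frac1{\theta\Delta},\tag{9}$$
*where $C$ depends only on $m$ and $M$.*

*Proof.* Let $J$ be the ceiling in (9). For $0\le j\le J$, put $\lambda_j=\theta^{2j}$ and $w^{(j)}=w_{\lambda_j}$. Let $\delta_j=\Phi(w^{(j+1)})-\Phi(w^{(j)})$. Comparing each of the two minimizers with the other shows that $\delta_j\ge0$ and $R(w^{(j+1)})\le R(w^{(j)})$. Thus $\sum_j\delta_j\le1$, and (4) gives
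$$\tfrac m2\|w^{(j+1)}-w^{(j)}\|^2\le F_{\lambda_j}(w^{(j+1)})-F_{\lambda_j}(w^{(j)})\le\lambda_j\delta_j.\tag{10}$$

The learner works in phases $0,\dots,J$. Phase $j$ ends with a loop that repeats basic steps for $\lambda_j$ until a step has length at most $\sqrt{m\lambda_j\Delta}/(2M)$. Call the endpoint of that step $v^{(j)}$.

Phase $0$ starts its loop at uniform weights. Phase $j+1$ first runs the accelerator with $\lambda_{j+1}$ and $v=\pi=v^{(j)}$, and adds $v^{(j)}$ to the list. In one more round it takes a basic step from every list member. It starts its loop at the member with the shortest step. By (7), this member is the closest one to $w^{(j+1)}$ up to a constant factor and a negligible term.

Take all negligible terms small relative to the finitely many stopping thresholds. Lemma 3 and (10) then give
$$\|v^{(j)}-w^{(j)}\|\le C\sqrt{\lambda_j\Delta},\qquad D(w^{(j+1)},v^{(j)})\le\delta_j+\Delta/2.$$

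Call phase $j+1$ *good* if $\delta_j\le\Delta/2$. In a good phase the accelerator's hypothesis holds, and $\|v^{(j)}-w^{(j+1)}\|\le C\sqrt{\lambda_j\Delta}$. The loop therefore starts within $C\sqrt{\lambda_{j+1}\Delta}$ of its target. By (6) and (7), it stops after at most $C$ steps.

At most $2/\Delta$ of the phases $1,\dots,J$ are not good. In such a phase the loop starts within $C\sqrt{\lambda_j}$ of its target, because $v^{(j)}$ is on the list. It stops after at most $C\log(1/(\theta\Delta))$ steps. The same bound holds for phase $0$. Summing gives (9), except with negligible probability. The learner simply halts if it would exceed this count.

Finally, apply (8) with $w$ a minimizer of $R$. This gives $R(v^{(J)})\le\min R+2\lambda_J\le\min R+\epsilon$. ∎

Both of our accelerators use the next lemma. It applies the principle that relative entropy controls the sample size needed for importance sampling [19].

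**Lemma 5 (A Small Pool of Experts).** *Let $b,\Delta>0$, $\gamma=5\Delta/b$ and $D(w,\pi)\le\Delta$. Draw a pool of $n=\lceil K^{2b}\rceil$ experts independently from $\pi$. Except with negligible probability, some $u\in\mathcal W$ supported on the pool satisfies*
$$\Pr\nolimits_X\big(|f_w-f_u|>\gamma\big)\le\nu.\tag{11}$$

*Proof.* Let $I=\{k:w_k>K^b\pi_k\}$ and $\mu=\sum_{k\in I}w_k$. Using $x\log(x/y)\ge x-y$ outside $I$ gives $\Delta\log K\ge\mu b\log K-1$. Hence $\mu\le2\Delta/b$ for large $K$.

Set $\omega_k=w_k/\pi_k$ for $k\notin I$, and $\omega_k=0$ for $k\in I$. For the sampled indices $k_1,\dots,k_n$, put
$$g=\frac1n\sum_i\omega_{k_i}f_{k_i},\qquad s=\frac1n\sum_i\omega_{k_i}.$$
At each input, $g$ has mean $\bar g=\sum_{k\notin I}w_kf_k$, and $s$ has mean $1-\mu$. Both variances are at most $K^b/n\le K^{-b}$.

Write $g=sf_u$ with $u\in\mathcal W$ supported on the pool. Since $|f_w-\bar g|\le\mu$ and $|f_u-g|\le|1-s|$,
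$$|f_w-f_u|\le2\mu+|g-\bar g|+|s-(1-\mu)|.$$
By Chebyshev's inequality, the last two terms sum to more than $\Delta/b$ with negligible probability over the pool and $X$ jointly. Markov's inequality over the pool proves the claim. ∎

We also need the *secant curvature*
$$H(y,s,z)=\int_0^1l''\big(y,s+x(z-s)\big)\,dx,$$
for which
$$l'(y,z)=l'(y,s)+(z-s)H(y,s,z).\tag{12}$$
It lies in $[m,M]$, has bounded derivatives of every order in $z$, and satisfies $H(y,s,z)\le\kappa H(y',s,z)$.

**Lemma 6 (Acceleration for $a>2$).** *Let $t\ge2$ and $0<\eta<1$. For all sufficiently small $\Delta$ and every $L$, there is an $(L,\Delta,\Delta^{(1-\eta)(t-1)L})$-accelerator.*

*Proof.* Constants $C$ in this proof depend only on $l$, $a$ and $\eta$. Put
$$d=\lceil\Delta^{-\eta/2}\rceil,\qquad b=\frac{a-t}{4(d+t)},\qquad\gamma=\frac{5\Delta}b .$$
Then $\Delta\le\gamma\le C\Delta^{1-\eta/2}$. Draw the pool of Lemma 5. We show that one round contracts the distance to $w_\lambda$ by the factor $\Delta^{(1-\eta)(t-1)}$, up to a negligible term. Repeating this $L$ times with the same pool proves the lemma.

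**A polynomial model.** For $0\le i\le t-2$, let $A_i(y,s,\cdot)$ be the degree-$d$ partial sum of the Chebyshev series of $\partial_z^iH(y,s,\cdot)/i!$. All derivatives are uniformly bounded, so repeated integration by parts shows that the uniform error is $O(d^{-k})$ for every fixed $k$. For small $\Delta$ it is therefore at most $\gamma^{t-1}$. Define
$$\tilde H(y,s,x,z)=\sum_{i=0}^{t-2}A_i(y,s,x)(z-x)^i.$$
Taylor's theorem gives
$$|\tilde H(y,s,x,z)-H(y,s,z)|\le C\big(|z-x|^{t-1}+\gamma^{t-1}\big).\tag{13}$$

For $w\in\mathcal W$ and $u\in\mathcal W$ supported on the pool, consider the vector with coordinates
$$g_k(w,u)=\mathbb E\Big[\big(l'(Y,f_v)+(f_w-f_v)\tilde H(Y,f_v,f_u,f_w)\big)f_k\Big].$$
The factor multiplying $f_k$ is a polynomial of degree at most $t-1$ in $f_w$ and less than $d+t$ in $f_u$. Its coefficients are functions of $(Y,f_v)$ bounded independently of $K$. Each monomial $f_w^if_u^j$ is a convex combination of products of $i$ experts and $j$ pool experts. Consequently, at most
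$$t(d+t)K^tn^{d+t}\le t(d+t)2^{d+t}K^{t+(a-t)/2}$$
statistics give estimates $\hat g(w,u)$ with negligible coordinate error, simultaneously for all $(w,u)$. This count is at most $K^a$ for large $K$.

**Choosing the next weights.** Call $(w,u)$ *close* if it satisfies (11) with the bound supplied by Lemma 5. Closeness does not involve labels. For a close pair and any $w'\in\mathcal W$, equations (12) and (13) and the Cauchy–Schwarz inequality give
$$|\langle\hat g(w,u)-\nabla R(w),w-w'\rangle|\le\Gamma\|w-v\|\,\|w-w'\|+\nu_1,\tag{14}$$
where $\Gamma=C\gamma^{t-1}$ and $\nu_1$ is a known negligible bound.

The learner selects any $w$ belonging to a close pair such that, for all $w'\in\mathcal W$,
$$\langle\hat g(w,u),w-w'\rangle+\lambda\Phi(w)-\lambda\Phi(w')\le\Gamma\|w-v\|\,\|w-w'\|+\nu_1.\tag{15}$$
It keeps $v$ if there is none. If $D(w_\lambda,\pi)\le\Delta$, then Lemma 5, (5) and (14) show that $w_\lambda$ qualifies, except with negligible probability.

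Let $w$ be any qualifying vector and put $x=\|w-w_\lambda\|$. Take $w'=w_\lambda$ in (14) and (15), and add (5). With (2), this yields
$$mx^2\le\langle\nabla R(w)-\nabla R(w_\lambda),w-w_\lambda\rangle\le2\Gamma\big(x+\|v-w_\lambda\|\big)x+2\nu_1 .$$
For small $\Delta$ we have $\Gamma\le m/4$, so $x\le(4\Gamma/m)\|v-w_\lambda\|+\nu$. Finally, $4\Gamma/m\le C\Delta^{(1-\eta/2)(t-1)}\le\Delta^{(1-\eta)(t-1)}$ for small $\Delta$. ∎

When $a<2$, a round cannot measure even one Hessian. We instead guess the secant curvature using Maurey's sampling argument [21]. We then solve the resulting quadratic problem with a constrained form of Polyak's heavy-ball iteration [22].

**Lemma 7 (Acceleration for $1<a<2$).** *Let $t=1$ and $\alpha_*<\alpha<1$. There is a constant $C_\alpha$, depending only on $l$ and $\alpha$, such that for every $L$ an $(L,\Delta,C_\alpha\alpha^L)$-accelerator exists for some $\Delta\in(0,1]$.*

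*Proof.* Constants $C$ in this proof depend only on $l$ and $\alpha$. Put $\gamma=\alpha^L$, $T=\lceil\gamma^{-2}\rceil$, $b=(a-1)/(8T)$ and $\Delta=\gamma b/5$. Draw the pool of Lemma 5. A *guess* $g$ is an average of $T$ pool experts, with repetition allowed. There are at most $n^T\le K^{(a-1)/2}$ guesses for large $K$.

**Some guess is accurate.** Suppose (11) holds for $w_\lambda$ and $u$. An average of $T$ experts sampled from $u$ has mean $f_u$ and variance at most $\gamma^2$ at every input. Averaging over this sample and then using (11) shows that some guess satisfies
$$\big(\mathbb E[(f_{w_\lambda}-f_v)^2(g-f_{w_\lambda})^2]\big)^{1/2}\le2\gamma\|v-w_\lambda\|+\nu.\tag{16}$$

For each guess, let $\bar w$ minimize $Q+\lambda\Phi$, where
$$Q(w)=\mathbb E\big[l'(Y,f_v)(f_w-f_v)+\tfrac12H(Y,f_v,g)(f_w-f_v)^2\big].$$
The optimality conditions for $\bar w$ and $w_\lambda$, together with $H\ge m$ and the monotonicity of $\nabla\Phi$, imply
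$$m\|\bar w-w_\lambda\|^2\le\langle\nabla R(w_\lambda)-\nabla Q(w_\lambda),\bar w-w_\lambda\rangle.$$
Use (12), the Lipschitz continuity of $H$ and the Cauchy–Schwarz inequality on the right side. For the guess in (16) we obtain
$$\|\bar w-w_\lambda\|\le C\gamma\|v-w_\lambda\|+\nu.\tag{17}$$

**Approximating $\bar w$.** Let $h(X)$ be the midpoint of the infimum and supremum of $H(y,f_v,g)$ over $y$. The learner knows $h$, and $m\le h\le M$. Moreover,
$$|H(Y,f_v,g)-h|\le\rho_*h,\qquad\rho_*=\frac{\kappa-1}{\kappa+1}<\rho:=\frac{2\alpha}{1+\alpha^2}.$$
Define two symmetric forms on $\mathbb R^K$:
$$(x,x')_h=\mathbb E[hf_xf_{x'}],\qquad[x,x']=\rho^{-1}\mathbb E\big[(h-H(Y,f_v,g))f_xf_{x'}\big].$$
Write $|x|_h^2=(x,x)_h$. The Hessian of $Q$ is $(\cdot,\cdot)_h-\rho[\cdot,\cdot]$, and $|[x,x']|\le(\rho_*/\rho)|x|_h|x'|_h$.

Start from $w^{-1}=w^0=v$. Given an estimate $\hat g^i$ of $\nabla Q(w^i)$, let $p\in\mathcal W$ minimize
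$$\frac{|(1-\alpha^2)p+2\alpha^2w^{i-1}-(1+\alpha^2)w^i|_h^2}{2(1-\alpha^2)}+(1+\alpha^2)\big(\langle\hat g^i,p\rangle+\lambda\Phi(p)\big),$$
and set $w^{i+1}=(1-\alpha^2)p+\alpha^2w^{i-1}\in\mathcal W$. An iteration uses $K$ statistics per guess, so all guesses fit in one round.

Put $x^i=w^i-\bar w$. Subtract $(1+\alpha^2)$ times the optimality condition for $\bar w$ from that for $p$. For any direction $e$ with zero sum and $\|e\|_1\le2$, this gives
$$(x^{i+1}+\alpha^2x^{i-1},e)_h-2\alpha[x^i,e]+(1+\alpha^2)\lambda\langle\nabla\Phi(p)-\nabla\Phi(\bar w),e\rangle\le\nu.$$
Choose $e=x^{i+1}-\alpha^2x^{i-1}=(1-\alpha^2)(p-\bar w)$. The entropy term is then nonnegative. The other two terms equal $E_{i+1}-\alpha^2E_i$, where
$$E_i=|x^i|_h^2+\alpha^2|x^{i-1}|_h^2-2\alpha[x^i,x^{i-1}].$$
Thus $E_{i+1}\le\alpha^2E_i+\nu$. Also $E_i\ge(1-\rho_*/\rho)|x^i|_h^2$ and $E_0\le4|x^0|_h^2$. It follows that
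$$\|w^L-\bar w\|\le C\alpha^L\|v-\bar w\|+\nu.$$
Return $w^L$ for every guess. By (17) and the triangle inequality, the vector obtained from the guess in (16) has the required accuracy. ∎

### D. Matching Bounds

We now combine the lemmas.

**Theorem 1 (Round Complexity of Convex Ensembles).** *Let $l$ be a regular loss, let $a>1$ be a non-integer, and let $t=\lfloor a\rfloor$. If $d_l>t$, then as $\epsilon\to0$,*
$$r_a(\epsilon)=(1+o(1))\times\begin{cases}\dfrac{\log(1/\epsilon)}{2\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}}&\text{if }t=1,\\[3ex]\dfrac{\log(1/\epsilon)}{2(t-1)\log\log(1/\epsilon)}&\text{if }t\ge2.\end{cases}$$

*Proof.* **Lower bounds.** Take $N=K^a$ in Lemma 2. For fixed $r$ and $\tau$, the probability (3) tends to zero as $K\to\infty$, since $a<t+1$. Hence $r_a(\epsilon)>r$ whenever $\epsilon<\epsilon_r$. Since $\gamma=\Theta(1/r)$, Lemma 1 gives
$$\log(1/\epsilon_r)=\begin{cases}(2\log(1/\alpha)+o(1))\,r&\text{if }t=1,\\2(t-1)\,r\log r+O(r)&\text{if }t\ge2.\end{cases}$$
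Inverting these relations proves both lower bounds, after letting $\alpha\to\alpha_*$ when $t=1$.

**Upper bound for $t=1$.** Fix $\alpha\in(\alpha_*,1)$ and a large $L$. The $\Delta$ of Lemma 7 does not depend on $\epsilon$, so (9) gives
$$\limsup_{\epsilon\to0}\frac{r_a(\epsilon)}{\log(1/\epsilon)}\le\frac{L+C}{2\big(L\log(1/\alpha)-\log C_\alpha\big)}.$$
Let $L\to\infty$ and then $\alpha\to\alpha_*$.

**Upper bound for $t\ge2$.** Fix $\eta$ and $L$, and apply Lemma 6 with $\Delta=(\log(1/\epsilon))^{-(1-\eta)}$. Then
$$\log(1/\theta)=(1-\eta)^2(t-1)L\log\log(1/\epsilon).$$
The last term of (9) is $O\big((\log(1/\epsilon))^{1-\eta}\log\log(1/\epsilon)\big)$, which is of lower order. Therefore
$$\limsup_{\epsilon\to0}\ r_a(\epsilon)\,\frac{2(t-1)\log\log(1/\epsilon)}{\log(1/\epsilon)}\le\frac{1+C/L}{(1-\eta)^2}.$$
Let $L\to\infty$ and $\eta\to0$. ∎

The excluded case $d_l\le t$ is elementary. There $l(y,z)=l(y_0,z)+\sum_{i\le t}c_i(y)z^i$ with bounded $c_i$. The $O(K^t)$ statistics $c_i(Y)f_{k_1}\cdots f_{k_i}$ determine $R$ uniformly to within $O(\tau)$, so one round suffices.

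Theorem 1 identifies the quantity that should replace the curvature spread. GAD compares curvatures at different predictions for one label. With a subquadratic budget, the number of rounds depends only on the comparison between *different labels at one prediction*. With a superquadratic budget, even this comparison disappears from the leading term.

The factor $\log\log(1/\epsilon)$ comes from the constraint that the weights sum to one. In the lower bound, a chain of $r$ levels can give each level weight only of order $1/r$. In the upper bound, most phases can consume only about a $1/r$ fraction of the available entropy. Both lead to a factor of about $r^{-2(t-1)}$ in excess risk per round.

## III. Round Complexity for Common Loss Functions

We now compute $d_l$ and $\kappa$ for the losses studied in [1]. Let $\mathcal B=[-A,A]$. Regression labels lie in $\mathcal B$, classification labels are $\pm1$, and $s>0$ is a smoothing parameter. All the losses below are regular.

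### A. Squared Error Loss

The difference $(y-z)^2-(y'-z)^2$ is affine in $z$. Thus $d_l=1$ and one round suffices, as (1) already shows.

### B. Absolute Error Loss

The two smooth approximations in [1] are
$$l_1=\frac{2(y-z)}\pi\arctan\frac{y-z}s,\qquad l_2=\sqrt{(y-z)^2+s}-\sqrt s.$$
Their second derivatives are proportional to $(1+(y-z)^2/s^2)^{-2}$ and $(1+(y-z)^2/s)^{-3/2}$. Hence
$$\kappa_1=(1+4A^2/s^2)^2,\qquad\kappa_2=(1+4A^2/s)^{3/2}.$$
For two distinct labels, the difference of the second derivatives is analytic on $\mathbb R$, is not identically zero, and vanishes at infinity. It cannot be a polynomial on $\mathcal B$. Thus $d_l=\infty$, and Theorem 1 applies for every non-integer $a>1$.

### C. Logistic Loss

For $l(y,z)=\log(1+e^{-yz})$ we have $l(-1,z)-l(1,z)=z$. One round suffices, in agreement with [7], although the curvature spread of this loss is positive.

### D. Exponential Loss

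For $l(y,z)=e^{-yz}$, the difference between the two labels is $2\sinh z$. Therefore
$$d_l=\infty,\qquad\kappa=e^{2A},\qquad\alpha_*=\tanh(A/2).$$
For $A=1$ and $1<a<2$, each further decimal digit of accuracy asymptotically costs about $1.49$ rounds.

### E. Hinge Loss

The smooth hinge loss $l(y,z)=s\log(1+e^{(1-yz)/s})$ has
$$l''(y,z)=\Big[4s\cosh^2\frac{1-yz}{2s}\Big]^{-1}.$$
The argument used for absolute error gives $d_l=\infty$. The ratio $l''(1,z)/l''(-1,z)$ increases with $z$ and is inverted by $z\mapsto-z$. Hence
$$\sqrt\kappa=\frac{\cosh\frac{1+A}{2s}}{\cosh\frac{1-A}{2s}},\qquad\alpha_*=\tanh\frac1{2s}\,\tanh\frac A{2s}.$$

## IV. Comparison with Gradient Boosting and Newton's Method

Gradient boosting [23] over a fixed set of experts measures the $K$ correlations between the experts and the current loss gradient. Any variant that uses such estimates and outputs a convex ensemble is a learner in our model. For the exponential, smooth hinge and smooth absolute losses, Theorem 1 shows that sequential training of this kind cannot be replaced by a better diversity measure. With $K^a$ statistics per round and $a<2$, no measure improves the worst-case asymptotic factor per round beyond $\alpha_*^2$.

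A Newton step uses $O(K^2)$ statistics, and its local quadratic convergence might suggest that $O(\log\log(1/\epsilon))$ rounds suffice. Theorem 1 rules out such a guarantee uniformly over instances, even if derivatives of any fixed order are estimated. In Lemma 2 the remaining error sits on ever rarer types of input. A small excess risk then gives no information about the useful experts at deeper levels.

## V. Conclusion and Future Work

We determined how far the approach of GAD can be taken by adding supervised terms and recomputing them. For regular losses outside the polynomial case, the number of rounds has order $\log(1/\epsilon)$ with a subquadratic budget and $\log(1/\epsilon)/\log\log(1/\epsilon)$ with a superquadratic polynomial budget. The leading constants are exact.

These are worst-case results in which $K$ grows before $\epsilon$ shrinks. They concern learners that see labels through approximate averages and output convex weights. The lower bound (3) also applies at finite $K$, but our matching learners may need very large $K$, and we make no claim about their running time.

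Several questions remain open. Integer exponents, especially $a=2$, lie on the boundaries between the regimes. Our sharp upper bounds assume more smoothness than the two derivatives used in [1], and they do not cover the unsmoothed hinge and absolute losses. It would also be useful to attain the optimal number of rounds with a practical algorithm.
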